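# Decentralized Computation of Pareto Optimal Pure Nash Equilibria in Every Boolean Game That Has One

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Pure Nash Equilibria, Pareto Optimality, Decentralized Learning.

**Abstract:** De Clercq et al. showed that agents with private goals can reach a Pareto optimal pure Nash equilibrium of a Boolean game, provided that all goals can be satisfied at once. We remove this proviso without adding any new kind of message. In our algorithm every agent keeps a benchmark strategy and occasionally experiments. The agents count iterations from a common start, but do not know the size of the game. With probability 1, the benchmarks converge iff the game has a Pareto optimal pure Nash equilibrium. Their limit is such an equilibrium and is played with limit frequency 1. If all goals can be satisfied at once, the experiments stop as well. For $m$ variables the expected number of iterations is at most $2^m\mathrm{poly}(m)$, which is optimal in this model up to the polynomial factor. The earlier algorithm can need $m^{\Omega(m)}$ iterations for any fixed admissible parameters. Our bound uses exponentially large tables, and a variant with little memory needs at most $4^m\mathrm{poly}(m)$ iterations. We also prove that endless experimentation and unbounded memory cannot be avoided in this model.

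## 1 INTRODUCTION

In a Boolean game or BG (Harrenstein et al., 2001; Bonzon et al., 2006), every agent controls some propositional variables and wants one formula to be true. These formulas can conflict, as in the following example.

**Example 1**
Three colleagues decide whether to come to the office, by setting the variables $a$, $b$ and $c$ respectively. The first wants to work with the second, so $\varphi_1=a\wedge b$. The second wants everybody present, so $\varphi_2=a\wedge b\wedge c$. The third wants to see the second in private, so $\varphi_3=\neg a\wedge b\wedge c$.

No outcome satisfies all three. If everybody stays home, we have a pure Nash equilibrium (PNE) that is not Pareto optimal. If only the last two come, the outcome is Pareto optimal, but the first colleague will join them. The only Pareto optimal PNE is that everybody comes.

De Clercq et al. (2014a) asked how agents can find such an outcome without disclosing their goals. They used the algorithm Win-Stay Lose-probabilistic-Shift (WSLpS), in which an agent reports only its actions and whether its goal holds. They proved that WSLpS converges iff some outcome satisfies all goals, and that it then ends in a Pareto optimal PNE. This excludes Example 1, as well as the introductory example of their own paper. They did not bound the convergence time.

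Conflicting goals make the problem harder. When all goals hold, Pareto optimality is evident. When some goal fails, Pareto optimality is a statement about all outcomes and all goals, and an agent sees little of either.

In this paper we introduce *Win-Stay Alarm-Shift* (WSAS), which uses the same kinds of messages as WSLpS. Every agent holds a benchmark strategy and replaces it only after an alarm. We obtain the following results, where $m$ is the number of variables.

- In every BG, with probability 1, the benchmarks converge iff a Pareto optimal PNE exists, and their limit is one. It is played with limit frequency 1. In the games covered by (De Clercq et al., 2014a), play itself becomes constant.
- The expected number of iterations is at most $2^m\mathrm{poly}(m)$. In the worst case, every algorithm with the same information needs $\Omega(2^m)$ iterations, and WSLpS with fixed parameters needs $m^{\Omega(m)}$.

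WSAS has two costs that WSLpS does not have. The agents need a growing iteration counter, and they may experiment forever if the goals conflict. We prove that unbounded memory and endless experiments are necessary when the size of the game is unknown. The optimal rate also uses tables that can be exponentially large. Without them we obtain $4^m\mathrm{poly}(m)$. Throughout, we count iterations and not local computation. As for WSLpS, agents are assumed to follow the algorithm, and privacy means that no goal is transmitted. We claim no cryptographic guarantee.

Section 2 gives the background. In Section 3 we describe WSAS and prove its convergence. Section 4 contains the lower bounds, Section 5 compares our results with earlier work, and Section 6 concludes.

## 2 PRELIMINARIES

We first fix notation for BGs and then specify what the agents can observe.

### 2.1 Boolean Games

**Definition 2.1 (Boolean game (Bonzon et al., 2006))**
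A BG $G=(N,V,\pi,\Phi)$ consists of agents $N=\{1,\dots,n\}$, a finite set $V$ of propositional variables, a partition of $V$ into non-empty sets $\pi_1,\dots,\pi_n$, and a formula $\varphi_i$ over $V$ for every agent $i$, called its goal.

We write $m=|V|$, so $n\le m$. A strategy $s_i$ assigns truth values to $\pi_i$, and a profile is a tuple $S=(s_1,\dots,s_n)$. The utility $u_i(S)$ is 1 if $S\models\varphi_i$ and 0 otherwise. The vectors $u(S)=(u_1(S),\dots,u_n(S))$ are compared componentwise. A profile $S'$ *dominates* $S$ if $u(S')\ge u(S)$ and $u(S')\ne u(S)$.

**Definition 2.2 (Relevant agents and neighbours)**
$RA(j)$ is the set of agents that control a variable on which the truth value of $\varphi_j$ depends. The neighbours of $i$ are the members of $Neigh(i)=\{j: i\in RA(j)\}$. We allow $i$ to be its own neighbour.

**Definition 2.3 (Solution)**
Agent $i$ plays a best response in $S$ if $u_i(S)\ge u_i(s_{-i},s_i')$ for all its strategies $s_i'$. A PNE is a profile in which all agents do so. A *solution* is a Pareto optimal PNE, i.e. a PNE that no profile dominates.

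We call $G$ *satisfiable* if some profile satisfies all goals. In that case these profiles are exactly the solutions.

### 2.2 Local Algorithms and WSLpS

**Definition 2.4 (Local algorithm)**
In a local algorithm, agent $i$ initially knows $\pi_i$, $\varphi_i$ and the list $Neigh(i)$. All agents start together and use private randomness. In every iteration each agent $i$ plays a strategy, learns the values of the variables on which $\varphi_i$ depends, and obtains the current utilities of at most $k$ neighbours of its choice. It observes nothing else.

In particular, the agents are not told $n$ or $m$. An agent can determine whether it currently plays a best response.

WSLpS is a local algorithm with a parameter $\alpha$. It starts from a uniformly random profile. In each iteration, agent $i$ samples $k'=\min(k,|Neigh(i)|)$ distinct neighbours uniformly. If none is unsatisfied, it keeps its strategy. If $F\ge1$ are unsatisfied, it flips each of its variables independently with probability $\max(\alpha-1+F/k',0)$.

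Proposition 3.3 of (De Clercq et al., 2014a) concerns BGs with non-constant goals and $\alpha>\frac{k-1}{k}$. It states that WSLpS converges iff $G$ is satisfiable, and that it then ends in a solution. (The value $\alpha=1$ must be excluded: two agents with the common goal $a_1\leftrightarrow a_2$ who start in disagreement would both flip forever.)

## 3 APPLYING WSAS TO BGs

### 3.1 The Algorithm

Each agent $i$ holds a benchmark strategy $b_i$, initially arbitrary. We call $B=(b_1,\dots,b_n)$ the benchmark. For $A\subseteq N$, let $\Omega_A$ be the set of profiles that agree with $B$ outside $A$. To *draw* a strategy is to choose it uniformly at random. An agent without other instructions plays $b_i$.

Time is divided into epochs $r=1,2,\dots$. In epoch $r$ we put
$$L=\lfloor\log_2 r\rfloor+1,\qquad T=\text{the largest power of 2 that divides } r .$$
An epoch consists of *steps*. In a step every agent holds one strategy for $L$ iterations and queries its first $L$ neighbours, one per iteration. It ignores any further neighbours. Thus $k=1$ suffices, and once $L\ge n$, a step shows each agent the utilities of all its neighbours.

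An epoch has five stages. Their lengths depend only on $r$, so the agents remain synchronized.

1. **Stay.** $B$ is played for $L$ times as many steps as Stages 2–5 take together. Every agent records the utilities of its neighbours and whether it plays a best response. It becomes *awake* if it has an unsatisfied neighbour.

2. **Wake.** In each of $T$ steps, the awake agents draw strategies. An agent that sees an unsatisfied neighbour becomes awake. Let $W$ be the final set of awake agents. Only these take part in the remaining stages.

3. **Climb.** The agents in $W$ maintain a profile $C\in\Omega_W$, initially $B$, and perform $T$ *trials*. In the first step of a trial $C$ is played. In the second, the agents in $W$ draw strategies. Call a goal *lost* in a step if it fails there but holds in $C$. In each of $L$ further steps, an agent $i\in W$ plays $c_i$ if the goal of one of its neighbours was lost in the preceding step, and otherwise repeats its preceding strategy. The last profile played becomes the new $C$.

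   After the last trial, agent $i\in W$ becomes *alarmed* if $u_j(C)>u_j(B)$ for some neighbour $j$, or if $i$ does not play a best response in $B$.

4. **Echo.** The following pair of steps is performed $T$ times. First, the agents in $W$ draw strategies. Then the alarmed agents draw again, while the others repeat their strategies. An agent in $W$ becomes alarmed if the utility of one of its neighbours differs between the two steps. Let $D$ be the final set of alarmed agents.

5. **Shift.** The agents in $D$ choose new benchmarks by the survey of Section 3.3. All other agents keep theirs.

At the start of the next epoch, nobody is awake or alarmed.

### 3.2 Testing the Benchmark

The first two lemmas show that a solution raises no alarm once $L\ge n$, however small $T$ is.

**Lemma 3.1**
*Let $L\ge n$. Suppose a trial starts from $C$, draws $Y$ and ends in $C'$. Then $u(C')\ge u(C)$. If $u(Y)\ge u(C)$, then $C'=Y$.*

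*Proof.* Suppose $\varphi_j$ is lost in some step. Then some $i\in RA(j)$ is not playing $c_i$. This agent sees the loss and plays $c_i$ for the rest of the trial. If no goal is lost in a step, the profile does not change again. So within $n$ steps after $Y$, either the profile has become constant with no goal lost, or all agents have returned to $C$. If $u(Y)\ge u(C)$, no goal is lost in $Y$ itself. □

**Lemma 3.2**
*Let $L\ge n$. If $B$ is a solution, then $D=\emptyset$ and the benchmark is unchanged. If $B$ satisfies all goals, then $B$ is played throughout the epoch.*

*Proof.* Lemma 3.1 gives $u(C)\ge u(B)$, and equality holds because $B$ is undominated. Since $B$ is also a PNE, Stage 3 raises no alarm. Each pair of steps in Stage 4 then shows the same profile twice, so $D=\emptyset$. If $B$ satisfies all goals, nobody wakes. □

To detect a bad benchmark, $T$ has to be large. Let $T^*$ be the least power of 2 with $T^*\ge 32m2^m$. We call epoch $r$ *long* if $r$ is an odd multiple of $T^*$. Long epochs have $T=T^*$, and all epochs $r\ge T^*$ have $L\ge n$. The agents need not know which epochs are long.

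**Lemma 3.3**
*Let $A'\subseteq A$, and suppose that on $\Omega_A$ the function $u_j$ depends on the strategies of $A'$. Let $S$ be uniform in $\Omega_A$, and obtain $S'$ by drawing the strategies of $A'$ again. Then $u_j(S)\ne u_j(S')$ with probability at least $2^{-m}$.*

*Proof.* Let $A'$ control $d$ variables. With probability at least $2^{d-m}$, the other variables take values for which $u_j$ is a non-constant function of these $d$. It then equals 1 on a fraction $q\in[2^{-d},1-2^{-d}]$ of their assignments, and $2q(1-q)\ge2^{-d}$. □

**Definition 3.1**
An epoch with $L\ge n$ is *regular* if the following hold after Stage 4.

- (R1) Every goal $\varphi_j$ with $RA(j)\not\subseteq W$ holds in all profiles of $\Omega_W$.
- (R2) No profile of $\Omega_W$ dominates $C$.
- (R3) If $RA(j)\not\subseteq D$, then on $\Omega_W$ the function $u_j$ does not depend on the strategies of $D$.

**Lemma 3.4**
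*For any benchmark $B$, a long epoch is regular with probability at least $29/32$.*

*Proof.* We use the same argument three times. Suppose a count in $\{0,\dots,n\}$ never decreases, and that until some condition holds, each attempt increases it with conditional probability at least $2^{-m}$. The expected number of attempts until the condition holds is then at most $n2^m$. By Markov's inequality, it holds within $T^*$ attempts with probability at least $31/32$.

For (R1), count the awake agents. If (R1) fails for the current awake set, some profile witnesses this. It is drawn with probability at least $2^{-m}$ and wakes another agent. Once (R1) holds, nobody else wakes.

For (R2), count the goals that hold in $C$. If $C$ is dominated in $\Omega_W$, a trial draws a dominating profile with probability at least $2^{-m}$, and by Lemma 3.1 adopts it. By the same lemma, the count never decreases and (R2) persists.

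For (R3), assume (R1) and count the alarmed agents. Suppose (R3) fails at $j$ for the current alarmed set. Then $u_j$ is not constant on $\Omega_W$, so $RA(j)\subseteq W$ by (R1). Hence $RA(j)$ contains an awake agent that is not alarmed. By Lemma 3.3, the next pair of steps alarms it with probability at least $2^{-m}$. Once (R3) holds, nobody else becomes alarmed. □

Call $X\in\Omega_D$ a *$D$-solution* if all agents in $D$ play a best response in $X$ and no profile of $\Omega_D$ dominates $X$. The next lemma shows that the alarmed agents can repair the benchmark on their own.

**Lemma 3.5**
*In a regular epoch, every $D$-solution is a solution of $G$. Moreover, if $G$ has a solution, then a $D$-solution exists.*

*Proof.* Write $S|A$ for the profile that agrees with $S$ on $A$ and with $B$ elsewhere. For every profile $S$,
$$u(S|W)\ge u(S). \tag{1}$$
Indeed, goals with $RA(j)\subseteq W$ have the same value in both profiles, and the other goals hold in $S|W$ by (R1).

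Let $J=\{j: RA(j)\subseteq D\}$. For $j\in J$, the utility $u_j$ depends only on the strategies of $D$. For $j\notin J$, it equals $u_j(B)$ on all of $\Omega_D$, by (R3). For $j\notin J$ we also have $u_j(C)=u_j(B)$. Otherwise Lemma 3.1 gives $u_j(B)=0$ and $u_j(C)=1$, so all of $RA(j)$ would be awake and alarmed.

We claim that for every profile $S$,
$$u_j(S)\ge u_j(B)\ \text{ for all } j\notin J\quad\Longrightarrow\quad u_j(S)=u_j(B)\ \text{ for all } j\notin J. \tag{2}$$
Let $S'\in\Omega_W$ agree with $C$ on $D$ and with $S|W$ elsewhere. For $j\in J$ we have $u_j(S')=u_j(C)$. For $j\notin J$, (R3) and (1) give
$$u_j(S')=u_j(S|W)\ge u_j(S)\ge u_j(B)=u_j(C).$$
By (R2) none of these inequalities is strict, which proves (2).

*Every $D$-solution $X$ is a solution.* Suppose $u(S)\ge u(X)$. By (2), the utilities of $S$ outside $J$ are those of $B$. Hence $u(S|D)=u(S)$. Since $S|D\in\Omega_D$ does not dominate $X$, we get $u(S)=u(X)$. So $X$ is Pareto optimal.

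It remains to show that each $i\notin D$ plays a best response in $X$. This is clear if $u_i(X)=1$ or $i\notin RA(i)$. Otherwise $i\in RA(i)\setminus D$, so $i\notin J$ and $u_i(B)=u_i(X)=0$. Being its own unsatisfied neighbour, $i$ lies in $W$. It is not alarmed, so $u_i(b_{-i},s_i)=0$ for every $s_i$. The profiles $(b_{-i},s_i)$ and $(x_{-i},s_i)$ lie in $\Omega_W$ and differ only on $D$. By (R3), $u_i(x_{-i},s_i)=0$ as well.

*If $X^*$ is a solution, then $X=X^*|D$ is a $D$-solution.* Let $i\in D$. If $i\notin J$, then $u_i$ is constant on $\Omega_D$. If $i\in J$, then $u_i$ depends only on $D$, where $X$ and $X^*$ agree. In both cases $i$ plays a best response in $X$.

Suppose $S\in\Omega_D$ dominates $X$. The utilities outside $J$ are constant on $\Omega_D$, so $u_j(S)\ge u_j(X^*)$ for all $j\in J$, with at least one strict inequality. Let $S'$ agree with $S$ on $D$ and with $X^*|W$ elsewhere. For $j\in J$ we have $u_j(S')=u_j(S)$. For $j\notin J$, (R3) and (1) give $u_j(S')=u_j(X^*|W)\ge u_j(X^*)$. So $S'$ dominates $X^*$, a contradiction. □

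### 3.3 The Survey

In Stage 5 the agents in $D$ look for a $D$-solution. They first find pairs of profiles on which a goal changes value, and then replay these pairs to signal to each other. All profiles played lie in $\Omega_D$.

Let $I(j)\subseteq D\cap RA(j)$ be the set of agents on whose strategy $u_j$ depends on $\Omega_D$. Join two agents of $D$ by an edge if they lie in a common $I(j)$, and call the connected components *teams*. A goal with $I(j)\ne\emptyset$ belongs to the team that contains $I(j)$. Put $K=8L^3$.

**Probing.** Each $i\in D$ picks a label $\ell_i\in\{1,\dots,K\}$ uniformly. For each $\ell=1,\dots,K$, the agents perform $T$ numbered *probes* of two steps. First all agents in $D$ draw strategies. Then those with label $\ell$ draw again, while the others repeat.

Let $\theta(\ell,j)$ be the number of the first probe for $\ell$ in which $u_j$ changes, if there is one. Every agent in $D\cap RA(j)$ observes this number. It stores the number, its own two strategies in that probe, and the value of $u_j$ in the first step. Consider the following events.

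- (E1) The labels are distinct.
- (E2) $\theta(\ell_i,j)$ exists whenever $i\in I(j)$.
- (E3) For each $i\in D$, distinct numbers of the form $\theta(\ell_i,j)$ are distinct modulo $K$.

Under (E1) and (E2), $\theta(\ell,j)$ exists iff $\ell$ is the label of a member of $I(j)$. So each agent knows to which sets $I(j)$ it belongs, and knows the labels of their members. The agents proceed as if $L\ge n$ and (E1)–(E3) hold. If this is false, any fixed convention may resolve ambiguous instructions.

**Signalling.** An *exchange* consists of $K^2$ steps, one for each label $\ell$ and residue $q$ modulo $K$. Agent $i$ takes part in step $(\ell,q)$ if there is a $j$ with $i\in I(j)$ and $\theta(\ell,j)\equiv q$. By (E3), all such $j$ refer to the same probe. The agent replays its first strategy from that probe. The only exception is that the agent with label $\ell$ replays its second strategy if it wants to send the bit 1.

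Let $i\in I(j)$. In step $(\ell_i,\theta(\ell_i,j)\bmod K)$ all members of $I(j)$ replay the same probe, and their strategies determine $u_j$. So $u_j$ has its stored value iff $i$ sends 0. One exchange therefore carries a bit from every agent to all agents adjacent to it. By repeatedly forwarding the disjunction of what they know, the members of each team compute the disjunction of their input bits in $L$ exchanges.

**Tabulating.** The following is done $T$ times. The agents in $D$ draw and play a profile $Y$. Then each team computes $KL+1$ disjunctions.

The first $KL$ are indexed by a label $\ell$ and a position $d\le L$. The agent with label $\ell$ contributes $u_j(Y)$ if its $d$-th neighbour $j$ exists and $\ell$ is the least label in $I(j)$. All other contributions are 0. The resulting *team vector* lists the utility of each goal of the team at a fixed position and is 0 elsewhere. The last disjunction tells whether some member fails to play a best response in $Y$.

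Each agent keeps a table of the team vectors seen. A vector is *marked* the first time it occurs with all members playing a best response, and each member then stores its own part of $Y$ with it.

At the end, each agent selects the lexicographically first marked vector that no vector in its table dominates. The stored strategy is its new benchmark. If there is no such vector, it draws its new benchmark.

**Lemma 3.6**
*In a long epoch, for any $B$ and $D$, the following holds with probability at least $3/4$. If a $D$-solution exists, the new benchmark is one. Otherwise at least one agent draws its new benchmark.*

*Proof.* Let (E4) be the event that every profile of $\Omega_D$ is drawn during tabulating. Event (E1) fails with probability at most $n^2/(2K)$. Given (E1), Lemma 3.3 shows that (E2) fails with probability at most $n^2e^{-32m}$. Event (E4) fails with probability at most $2^me^{-32m}$.

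For (E3), fix distinct labels, an agent $i$ and two goals $j,j'$. The probes for $\ell_i$ are independent and identically distributed. Condition on the first probe in which one of $u_j,u_{j'}$ changes, and suppose the other does not change in it. The probability that the other first changes exactly $g$ probes later is non-increasing in $g\ge1$. So $g$ is a multiple of $K$ with probability at most $1/K$. Hence (E3) fails with probability at most $n^3/(2K)$. Since $K\ge8n^3$, the four failure bounds sum to less than $1/4$.

Assume (E1)–(E4). On $\Omega_D$, the vector of a team depends only on the strategies of that team, and goals that belong to no team are constant. Whether $i\in D$ plays a best response also depends only on its team: if $i\notin I(i)$ it always does, and otherwise $\varphi_i$ belongs to its team. Consequently $X\in\Omega_D$ is a $D$-solution iff, in every team, all members play a best response and no attainable team vector dominates the present one.

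The members of a team have the same vectors and marks, and they store parts of the same profiles. By (E4), their tables contain all attainable vectors, and the marked ones are those attainable with all members playing a best response. If a $D$-solution exists, every team thus finds a vector to select, and the stored strategies form a $D$-solution. Otherwise some team finds none. □

### 3.4 Convergence

**Theorem 3.7**
*Let $G$ be any BG with $m$ variables. For every initial benchmark, the local algorithm WSAS, with $k=1$, has the following properties.*

*(i) If $G$ has a solution, then with probability 1 the benchmark is eventually a fixed solution, which is played with limit frequency 1. The expected number of iterations until the benchmark stops changing is $O(m^{15}2^m)$.*

*(ii) If $G$ has no solution, then with probability 1 the benchmark changes infinitely often.*

*(iii) If $G$ is satisfiable, then after an expected $O(m^{15}2^m)$ iterations one solution is played forever.*

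*Proof.* (i) By Lemmas 3.4–3.6, each long epoch ends with a solution as benchmark with probability at least $\frac{29}{32}\cdot\frac34>\frac12$, regardless of the past. Let $R$ be the first long epoch that does so. All later epochs have $L\ge n$, so by Lemma 3.2 the benchmark never changes again. Every epoch opens with a Stay stage that is $L$ times as long as the rest of the epoch. Since $L\to\infty$, the final benchmark has limit frequency 1.

Stages 2–4 take $O(TL)$ steps. The survey takes $2KT+T\bigl(1+(KL+1)LK^2\bigr)=O(TL^{11})$ steps. Including Stage 1, and with $L$ iterations per step, an epoch takes $O(TL^{13})$ iterations. Among the first $R$ epochs, at most $R/2^a$ have $T=2^a$, so their values of $T$ sum to at most $R(1+\log_2R)$. These epochs therefore take $O\bigl(R(1+\log_2R)^{14}\bigr)$ iterations.

If each long epoch succeeds with probability at least $p$, then $R$ is stochastically at most $2T^*Z$, where $Z$ is geometric with parameter $p$. Each moment of $pZ$ is bounded independently of $p$. So for fixed $c$,
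$$\mathbb E\bigl[R(1+\log_2R)^c\bigr]=O\Bigl(\frac{T^*}{p}\,\log^c\frac{T^*}{p}\Bigr). \tag{3}$$
Taking $p=\frac12$, $c=14$ and $T^*<64m2^m$ gives the bound.

(ii) By Lemma 3.5, no regular epoch has a $D$-solution. By Lemmas 3.4 and 3.6, in each long epoch some agent draws its new benchmark with probability at least $\frac12$. A drawn strategy differs from the old one with probability at least $\frac12$. So each long epoch changes the benchmark with probability at least $\frac14$, regardless of the past.

(iii) The benchmark after epoch $R$ satisfies all goals. By Lemma 3.2 it is played in every later iteration. □

### 3.5 Variants with Little Memory

The survey can require exponentially large tables, and it lets agents learn utilities of agents that are not their neighbours. It can be omitted at the price of a slower rate.

**Proposition 3.8**
*Replace Stage 5 by the rule that every alarmed agent draws its new benchmark. Then Theorem 3.7 holds with $O(m^54^m)$ in place of $O(m^{15}2^m)$. At iteration $t$, agent $i$ retains $O(|\pi_i|+|Neigh(i)|+\log t)$ bits besides its initial knowledge.*

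*Proof.* If $G$ has a solution, Lemmas 3.4 and 3.5 show that a long epoch ends in one with probability at least $p=2^{-m-1}$. An epoch now takes $O(TL^3)$ iterations, so (3) with $c=4$ gives (i) and (iii). If $G$ has no solution, then $D\ne\emptyset$ in every regular epoch, because otherwise $B$ would be a $D$-solution. This gives (ii) as before. An agent stores a constant number of strategies, flags, counters and bits per neighbour. □

If only satisfiable games matter, a simpler rule combines little memory with a near-optimal rate. It takes $k=n$, but uses only the one bit that says whether all neighbours are satisfied.

**Proposition 3.9**
*Let phase $r=1,2,\dots$ last $\lfloor\log_2r\rfloor+1$ iterations. At the start of a phase every agent draws a reserve strategy. After each iteration, it switches to its reserve if it has an unsatisfied neighbour, and otherwise keeps its strategy. In a satisfiable BG, play becomes constant at a solution after an expected $O(m2^m)$ iterations.*

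*Proof.* Fix a solution $Y$. In each phase the reserves equal $Y$ with probability $2^{-m}$. Suppose they do. Whenever a goal fails, one of its relevant agents differs from $Y$, and this agent follows $Y$ for the rest of the phase. If $r\ge2^n$, the phase is thus long enough to reach a profile that satisfies all goals, after which nobody moves. The number of phases is at most $2^n$ plus a geometric variable with mean $2^m$, and the bound follows. □

## 4 LOWER BOUNDS

We first show that the exponent in Theorem 3.7 cannot be improved. The next two propositions hold for every $k$, with unlimited memory, and even if agents know their own indices.

**Proposition 4.1**
*For every local algorithm and every $m\ge3$, there is a satisfiable BG with three agents and $m$ variables in which the expected number of iterations until a solution is played or held as benchmark is at least $2^{m-4}$.*

*Proof.* Agent 1 controls $m-2$ variables, and agents 2 and 3 control $a_2$ and $a_3$. Let $\varphi_1=\varphi_3=a_3$, and let $\varphi_2$ hold iff agent 1 plays a given strategy $\sigma$. Until $\sigma$ is played, nothing that agents 1 and 3 know or observe depends on $\sigma$. In $t$ iterations agent 1 plays or holds at most $2t$ strategies. For uniform $\sigma$, it does so with $\sigma$ with probability at most $2t/2^{m-2}$. Summing the complementary probabilities over $0\le t<2^{m-3}$ gives an expected time of at least $2^{m-4}$, and some $\sigma$ attains this average. □

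Next we show that part (iii) of Theorem 3.7 cannot be extended to all games with a solution, and that finite memory does not suffice for part (i).

**Proposition 4.2**
*Suppose that in every BG with a solution, a local algorithm plays, with probability 1, some solution with limit frequency 1. Let $G_0$ be the BG with $\pi_i=\{a_i\}$, $\varphi_1=\top$, $\varphi_2=a_1$ and $\varphi_3=\neg a_1$, in which every profile is a solution. Then in $G_0$ agent 1 changes its strategy infinitely often with probability 1, and its rule is not a finite probabilistic automaton.*

*Proof.* Suppose the first claim fails. Then for some $t_0$, with positive probability $a_1$ keeps one fixed value after iteration $t_0$. Assume this value is true, the other case being symmetric, and call the event $A$.

Add an agent 4 with goal $\top$ and more than $t_0$ strategies. For a strategy $\sigma$ of this agent, let $G_\sigma$ be the game in which $\varphi_2$ holds iff $a_1$ is true or agent 4 plays $\sigma$. This game is satisfiable, and $a_1$ is false in all its solutions. Agent 1 has the same initial knowledge as in $G_0$, and that of agent 4 does not depend on $\sigma$.

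Run agents 1 and 4 with the answers $u_2=a_1$ and $u_3=\neg a_1$. Agent 1 then behaves as in $G_0$. Agent 4 misses some strategy in the first $t_0$ iterations. So there is a $\sigma$ such that, with positive probability, $A$ occurs and $\sigma$ is missed in those iterations. On this event all the answers are correct for $G_\sigma$. Hence, with positive probability, no solution of $G_\sigma$ is played after $t_0$, a contradiction.

In $G_0$ the observations of agent 1 depend only on its own play. If it were a finite automaton, its state and current strategy would form a finite homogeneous Markov chain. Both values of $a_1$ occur infinitely often, so both would have positive limit frequency. Then no profile would have limit frequency 1. □

Finally, WSLpS can be much slower than trying all profiles, even on the games that it does solve. The condition $\alpha\ge\alpha_0$ below holds automatically, with $\alpha_0=\frac12$, when $k\ge2$.

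**Proposition 4.3**
*Fix $\alpha_0>0$. For all large $m$ divisible by 3, there is a satisfiable BG with $m$ variables and non-constant goals on which WSLpS needs $m^{\Omega(m)}$ iterations in expectation, for all $k$ and $\alpha\ge\alpha_0$ with $\frac{k-1}{k}<\alpha\le1$.*

*Proof.* Let $m=3h$. Take variables $x_i,y_i,z_i$ for $1\le i\le h$, each controlled by its own agent, and put $\zeta=z_1\wedge\dots\wedge z_h$. The owners of $x_i$, $y_i$ and $z_i$ have the respective goals
$$x_i\leftrightarrow\zeta,\qquad \zeta\vee\neg(x_1\wedge\dots\wedge x_h),\qquad \zeta .$$
All goals hold iff all $x_i$ and $z_i$ are true. Let $X_t$ count the true $x_i$ in iteration $t$, and let $\tau$ be the first $t$ with $X_t\ge3h/4$. Convergence takes at least $\tau$ iterations. Before $\tau$, the owners of the $y_i$ are satisfied.

An agent that samples $F\ge1$ unsatisfied neighbours flips with a probability between $(F-1)/k'$ and $F/k'$. So if $f$ of its $d$ neighbours are unsatisfied, it flips with probability at most $f/d$. It flips with probability $\alpha f/d$ if $k'=1$. If $k'\ge2$, the probability is at least
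$$\frac{\mathbb E[F(F-1)]}{k'^2}\ge\frac{f(f-1)}{2d(d-1)} .$$

Let $t<\tau$. The owner of $x_i$ has $h+1$ neighbours, of which only the owner itself can be unsatisfied. So $x_i$ stays if it equals $\zeta$, and otherwise flips with a probability $\gamma\le1/h$ that depends only on $h$, $k$ and $\alpha$. The owner of $z_i$ has $d=3h$ and $h/4\le f\le2h$. For $h\ge8$ it flips with a probability in $[\delta,2/3]$, where $\delta=\min(\alpha_0/12,1/576)$. Hence $\zeta$ holds in the next iteration with probability at most $e^{-\delta h}$, independently of the new values of the $x_i$. The same is true of the initial iteration.

Put $\lambda=\delta h/2$ and assume $\lambda\ge2$. Condition on all iterations before $t<\tau$ and on the $x_i$ in iteration $t$. Then $\zeta$ holds in iteration $t$ with some probability $p\le e^{-2\lambda}$.

- If $\zeta$ holds, the mean of $\lambda^{X_{t+1}-X_t}$ is at most $e^{\gamma h\lambda}\le1+\gamma he^{\lambda}$, by convexity.
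- If $\zeta$ fails, the mean is at most $1-\gamma/2$ when $X_t\ge1$, and it is 1 when $X_t=0$.

For $X_t\ge1$ the overall mean is thus at most $1+\gamma\bigl(he^{-\lambda}-(1-p)/2\bigr)$, which is at most 1 for large $h$. For $X_t=0$ it is at most 2. It follows that
$$\mathbb E\bigl[\lambda^{X_{\min(t,\tau)}}\mid X_0\bigr]\le\lambda^{X_0}+t .$$
With probability at least $\frac12$ we have $X_0\le h/2$. Given this, Markov's inequality shows that $\tau\le\lambda^{h/2}$ has probability at most $2\lambda^{-h/4}\le\frac12$. So $\mathbb E[\tau]\ge\frac14\lambda^{h/2}=m^{\Omega(m)}$. □

## 5 RELATED WORK

The closest work is (De Clercq et al., 2014a), from which we take the problem and the information model. Our Wake stage and Proposition 3.9 build on its observation that an unsatisfied goal sets its relevant agents in motion. WSLpS needs no counter and is fast in the experiments reported there. Our comparison concerns the class of games and the worst case.

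In (De Clercq et al., 2014b), Pareto optimal equilibria of general BGs are computed by answer set programming, and (De Clercq et al., 2017) also studies heuristic methods. The exact method is centralized and takes all goals as input. The algorithm of (Bonzon et al., 2007) is centralized too and requires acyclic dependencies. The guarantee for the bargaining protocol of (Dunne et al., 2008) requires positive goals, known to the other agents. We know of no earlier local algorithm that finds a solution in every BG that has one.

In (Duffy et al., 2013), a constraint satisfaction problem is solved by variables that sense only whether all their constraints hold. For satisfiable problems with $m$ binary variables and fixed parameters, the time bound proved there is $2^{O(m^2)}$. Proposition 3.9 achieves $O(m2^m)$ with the same feedback and a common iteration counter.

In (Pradelski and Young, 2012) and (Marden et al., 2014), agents that see only their own payoffs select a welfare-maximizing equilibrium and a welfare-maximizing profile, respectively. We borrow benchmarks and the spread of discontent from this line of work. Its guarantees are in terms of stochastic stability and assume interdependence: at every profile, each non-empty proper group of agents can change the payoff of an outsider. Example 1 violates this when everybody stays home. Using the utilities of neighbours, Lemma 3.5 needs no such assumption. Keeping only harmless experiments resembles the safe experimentation of (Marden et al., 2009) for a common payoff. Lemma 3.1 achieves this for different goals by a local retreat.

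In (Kiremitci et al., 2026) and (Kiremitci and Sayin, 2026), welfare-maximizing equilibria are learned with finite-time regret bounds, in games much more general than BGs. The agents broadcast or relay purpose-built signals. The analyses assume a unique optimal equilibrium and a parameter that is small relative to the welfare gap. WSAS needs none of these. Its target also differs, since a solution must be undominated among all profiles and not only among equilibria.

In (Hart and Mas-Colell, 2006), agents that observe all actions reach some PNE whenever one exists. In (Babichenko, 2012), almost sure convergence of play is shown to be impossible for agents that see only their own payoffs. Proposition 4.2 is an indistinguishability argument in the same tradition. Proposition 4.1 is a standard search argument, and exponential lower bounds for uncoupled dynamics appear in (Hart and Mansour, 2010). Signalling through payoffs is known from multi-player bandits (Boursier and Perchet, 2019). Our epoch lengths follow the idea of the universal restart schedule of (Luby et al., 1993).

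## 6 CONCLUSION

The messages used by WSLpS suffice to find a Pareto optimal PNE in every BG that has one. With a common iteration counter, the benchmarks of WSAS settle on such an equilibrium after an expected $2^m\mathrm{poly}(m)$ iterations, which is optimal for local algorithms up to the polynomial factor. Play itself settles in satisfiable games, and no local algorithm can make it settle on a solution in all games that have one. It remains open whether the rate $2^m\mathrm{poly}(m)$ can be reached in all these games with as little memory as in Proposition 3.8.

## REFERENCES

Babichenko, Y. (2012). Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 76:1–14.

Bonzon, E., Lagasquie-Schiex, M.-C., and Lang, J. (2007). Dependencies between players in Boolean games. In *Proc. ECSQARU '07*, pages 743–754.

Bonzon, E., Lagasquie-Schiex, M.-C., Lang, J., and Zanuttini, B. (2006). Boolean games revisited. In *Proc. ECAI '06*, pages 265–269.

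Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Proc. NeurIPS '19*.

De Clercq, S., Bauters, K., Schockaert, S., Mihaylov, M., De Cock, M., and Nowé, A. (2014a). Decentralized computation of Pareto optimal pure Nash equilibria of Boolean games with privacy concerns. In *Proc. ICAART '14*.

De Clercq, S., Bauters, K., Schockaert, S., De Cock, M., and Nowé, A. (2014b). Using answer set programming for solving Boolean games. In *Proc. KR '14*.

De Clercq, S., Bauters, K., Schockaert, S., Mihaylov, M., Nowé, A., and De Cock, M. (2017). Exact and heuristic methods for solving Boolean games. *Autonomous Agents and Multi-Agent Systems*, 31:66–106.

Duffy, K., Bordenave, C., and Leith, D. (2013). Decentralized constraint satisfaction. *IEEE/ACM Transactions on Networking*, 21. arXiv:1103.3240.

Dunne, P., van der Hoek, W., Kraus, S., and Wooldridge, M. (2008). Cooperative Boolean games. In *Proc. AAMAS '08*, pages 1015–1022.

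Harrenstein, P., van der Hoek, W., Meyer, J.-J., and Witteveen, C. (2001). Boolean games. In *Proc. TARK '01*, pages 287–298.

Hart, S. and Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69:107–126.

Hart, S. and Mas-Colell, A. (2006). Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57:286–303.

Kiremitci, S. T., Donmez, A. S., and Sayin, M. O. (2026). Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830.

Kiremitci, S. T. and Sayin, M. O. (2026). Decentralized optimal equilibrium learning over dynamic networks. arXiv:2609.17601.

Luby, M., Sinclair, A., and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47:173–180.

Marden, J., Young, H. P., Arslan, G., and Shamma, J. (2009). Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, 48:373–396.

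Marden, J., Young, H. P., and Pao, L. (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52:2753–2770.

Pradelski, B. and Young, H. P. (2012). Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75:882–897.
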